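# Invisible Outliers and Longest Chains in the Residual Plot

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that arbitrary outliers, forming a fraction $\gamma\in(0,1)$ of the data, are added to a large regression sample with normal errors and a fixed number of normal predictors. The outliers can move the least squares slopes to $b\ne0$, leaving no pattern in the response and residual plots, if and only if the mean squared error of $b$ is at most $1+\lambda^2$ times that of the best multiple of $b$, where $\lambda=\gamma(2-\gamma)/(2-2\gamma)$. The longest monotone chain in the residual plot gives an asymptotic bound for this ratio that holds for every estimator and that added cases cannot mask. On normal plots the bound is best possible. For positive log-concave error densities, the threshold is again determined by longest chains.

KEY WORDS: Longest Increasing Subsequence; Masking; Maximum Bias; Response Plot.

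## 1. INTRODUCTION

If the response and residual plots of a least squares (OLS) fit show nothing unusual, how wrong can the fit be? Olive and Hawkins (2011) recommend these plots for finding outliers and leverage groups, a task that Huber and Ronchetti (2009, p. 154) regard as possibly unsolvable. The recommendation rests on examples, in one of which the OLS plots fail. For normal predictors, this paper determines which wrong fits can hide and shows how to read the resulting error bound from the plot.

The *clean cases* are iid from the model $Y=\alpha+\beta^Tx+e$. The $k$ nontrivial predictors satisfy $x\sim N_k(\mu,\Sigma)$ with $\Sigma$ nonsingular. The error is independent of $x$, with mean 0, variance $\sigma^2$, and a fixed log-concave density that is positive on the real line. The data consist of the first $m$ clean cases and $n-m$ *outliers*, where $m/n\to1-\gamma>0$ in probability. The outliers are arbitrary and may depend on the clean cases, but they do not remove any. *These assumptions hold throughout.*

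Write $\|b\|^2=b^T\Sigma b$. The *mean squared error* of a slope vector $b$ on clean cases, with its best intercept, is
$$M(b)=\sigma^2+\|b-\beta\|^2 .$$
Let $\hat b$ denote the OLS slopes computed from all $n$ cases.

For $v\neq0$, the *plot* $(v,b)$ consists of the points $(v^Tx_i,\;Y_i-b^Tx_i)$. Apart from shifts, $(b,b)$ is the residual plot, and the response plot is a shear of it. The plot $(b'-b,b)$ compares two fits. If $F_n$ is the empirical distribution of the plotted points, let
$$\Delta(v,b)=\sup_{I,I'}\,|F_n(I\times I')-F_n(I\times\mathbb R)F_n(\mathbb R\times I')|,$$
where $I$ and $I'$ are intervals (compare Blum, Kiefer and Rosenblatt 1961). The plot is *flat* if $\Delta\to0$ in probability. This formalizes an evenly populated horizontal band.

A *chain* is a set of plotted points that rises strictly, or falls strictly, from left to right. Let $L(v,b)$ be the size of the longest chain, which can be computed in $O(n\log n)$ time. Three facts make $L$ useful. A patternless normal plot has $L\approx2\sqrt n$, a tilt in the clean cases increases $L$, and adding cases cannot decrease $L$.

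Most work on masking asks whether the outliers themselves are flagged. See Rousseeuw and van Zomeren (1990), Becker and Gather (1999) and Yatracos (2016). He and Simpson (1993) give bias lower bounds from models that contamination makes indistinguishable. Bakshi and Prasad (2021) obtain optimal error rates from moment conditions on all projections of the data. Stefanski (2007) constructs data having a prescribed residual plot, and the last step of the construction in Theorem 3 is of the same kind. I know of no earlier result that determines what a patternless plot implies about a contaminated fit.

Chains have a large literature. If $L_n$ is the length of the longest increasing subsequence of a uniform random permutation, then $L_n/\sqrt n\to2$ in probability and in mean (Logan and Shepp 1977; Vershik and Kerov 1977). For each $\epsilon>0$ there is a $\tau>0$ such that, for large $n$,
$$P\{L_n>(2+\epsilon)\sqrt n\}\le e^{-\tau\sqrt n}. \tag{1}$$
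See Talagrand (1995, sec. 7.1). Deuschel and Zeitouni (1995) give a variational formula for the limit under nonuniform densities, and García and González-López (2014) use chains to test independence. The contribution here is to identify the chain length with the number of outliers needed to hide a tilt.

Section 2 proves the underlying duality. Section 3 finds the fits that can hide. Section 4 gives the chain bound, shows that it is sharp, and uses it to improve the Olive and Hawkins `hbreg` estimator.

## 2. THEORY FOR TILTED BANDS

The clean cases in any plot form a tilted band, and this section finds the cost of hiding the tilt. By affine invariance, the proofs take $\alpha=0$, $\mu=0$ and $\Sigma=I$.

Given $(v,b)$, let $z$ be the component of $\beta-b$ orthogonal to $v$. Put
$$u=\frac{v^Tx}{\|v\|},\qquad s^2=\sigma^2+\|z\|^2,\qquad w=\frac{z^Tx+e}{s},\qquad c=\frac{v^T(\beta-b)}{s\|v\|}.$$
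Replacing $v$ by $-v$ if necessary, assume that the *tilt* $c$ is nonnegative. For a clean case, $w$ is independent of $u$, and
$$Y-b^Tx=s(cu+w),\qquad 1+c^2=\frac{M(b)}{\min_tM(b+tv)}. \tag{2}$$

With $\theta=\sigma/s$, the variable $w$ is distributed as $\sqrt{1-\theta^2}\,Z+\theta e/\sigma$, where $Z$ is standard normal and independent of $e$. Its density $f_\theta$ is positive and log-concave. Condition on $e$ when $\theta^2\le1/2$ and on $Z$ otherwise. This shows that $f_\theta(y)$ is continuous on $[0,1]\times\mathbb R$ and has an exponential tail bound free of $\theta$.

The rescaled clean points $(u,cu+w)$ have density
$$q_{c,\theta}(u,y)=\phi(u)f_\theta(y-cu).$$
Concavity of $\log f_\theta$ makes this density *totally positive*:
$$q(u,y)\,q(u',y')\ge q(u,y')\,q(u',y)\quad\text{for }u<u',\ y<y'. \tag{3}$$

For a density $q$ on the plane, define
$$K(q)=\inf\Big\{\int g\int h:\ g,h\ge0,\ \ g(u)h(y)\ge q(u,y)\text{ for all }u,y\Big\}\ \ge1 .$$
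Then $1-1/K(q)$ is the infimum of the contamination fractions that can turn $q$ into a product density. The quantity $\log K$ is a Rényi mutual information of order infinity, as in Lapidoth and Pfister (2019). Write $K(v,b)=K(c,\theta)=K(q_{c,\theta})$.

A *staircase* is a finite sequence of bounded open rectangles $R_j$, called steps, each lying above and to the right of its predecessor. Their projections on each axis are disjoint. So if $P$ has density $q$, the Cauchy–Schwarz inequality gives
$$\sum_jP(R_j)^{1/2}\le K(q)^{1/2}. \tag{4}$$
A staircase with weights $t_j>0$ *lies under* $q$ if $q\ge t_j$ on $R_j$. Its *value* is $\sum_j(t_j|R_j|)^{1/2}$, where $|R_j|$ is the area. Let $J(q)$ be the supremum of these values. This is the Riemann sum form of the Deuschel–Zeitouni chain constant.

The exchange step in the next proof is the standard one for Monge arrays (Hoffman 1963).

**Theorem 1.** Let $q$ be a positive continuous density that satisfies (3) and $q(u,y)\le Ae^{-\tau(|u|+|y|)}$ for some $A,\tau>0$. Then $K(q)=J(q)^2$. The infimum defining $K(q)$ may be restricted to $g$ and $h$ with finite second moments.

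**Proof.** By (4), $J^2\le K$. For the converse, fix $\delta>0$. Choose $T$ so that $q\le\delta^2e^{-\tau(|u|+|y|)/2}$ outside $[-T,T]^2$. Divide this square into cells of side $\ell$, so small that
$$q_{ij}/(1+\delta)<q<(1+\delta)q_{ij}\quad\text{on the closed cell }(i,j), \tag{5}$$
where $q_{ij}$ is the value of $q$ at the center.

Minimize $\sum g_i+\sum h_j$ over positive numbers satisfying $g_ih_j\ge\ell^2q_{ij}$. The minimum is attained. In the variables $\log g_i$ and $\log h_j$ the constraints are linear, so there are Lagrange multipliers $\pi_{ij}\ge0$ with
$$\sum_j\pi_{ij}=g_i,\qquad\sum_i\pi_{ij}=h_j .$$
They vanish except on *tight* cells, where $g_ih_j=\ell^2q_{ij}$. Let $\Pi=\sum\pi_{ij}$.

Suppose that $(i,j')$ and $(i',j)$ are tight, with $i<i'$ and $j<j'$. By (3),
$$\ell^4q_{ij}q_{i'j'}\ge g_ih_j\,g_{i'}h_{j'},$$
so $(i,j)$ and $(i',j')$ are also tight. Moving equal mass from the first pair of cells to the second preserves the margins and increases $\sum ij\,\pi_{ij}$. Choose the multipliers to maximize this sum. Their support is then totally ordered in the coordinatewise order.

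Split the $i$th interval on the $u$ axis into pieces of lengths $\ell\pi_{ij}/g_i$, in order of $j$. Split the $j$th interval on the $y$ axis into pieces of lengths $\ell\pi_{ij}/h_j$, in order of $i$. The products of corresponding pieces form a staircase. With weights $q_{ij}/(1+\delta)$, it lies under $q$. By tightness its value is $\Pi/\sqrt{1+\delta}$.

Now let $g$ equal $\sqrt{1+\delta}\,g_i/\ell$ on the $i$th interval and 0 outside $[-T,T]$, and then add $\delta e^{-\tau|u|/2}$. Define $h$ in the same way. Then $gh\ge q$, and
$$\int g=\int h=\sqrt{1+\delta}\,\Pi+4\delta/\tau\le(1+\delta)J+4\delta/\tau .$$
Let $\delta\to0$. □

**Example 1.** With normal errors, rescaling $y$ makes $q$ the standard bivariate normal density with correlation $\rho=c/\sqrt{1+c^2}$. Since $2uy\le u^2+y^2$,
$$q(u,y)\le\Big(\frac{1+\rho}{1-\rho}\Big)^{1/2}g(u)g(y), \tag{6}$$
where $g$ is the $N(0,1+\rho)$ density. Equality holds on the line $u=y$. Staircases of small squares on that line have values approaching $\{(1+\rho)/(1-\rho)\}^{1/4}$. Hence the constant in (6) is $K$, and
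$$K=c+\sqrt{1+c^2},\qquad 1+c^2=\psi(K),\qquad\text{where }\psi(K)=\tfrac14(K+1/K)^2. \tag{7}$$
In particular, $K\le1/(1-\gamma)$ if and only if
$$c\le\lambda=\frac{\gamma(2-\gamma)}{2(1-\gamma)} .$$

Since the outliers determine which plot is drawn, a uniform version of Theorem 1 is needed.

**Lemma 1.** The function $K(c,\theta)$ is continuous. Given $K_0>1$ and $\epsilon>0$, there are constants $C$ and $N$, and a finite list of weighted staircases with at most $N$ steps, such that the following hold for all $\theta\in[0,1]$.

i) If $0\le c\le C$, some listed staircase lies under $q_{c,\theta}$ and has value at least $K(c,\theta)^{1/2}-\epsilon$.

ii) If $c\ge C$, some staircase with at most $N$ steps has $\sum P(R_j)^{1/2}\ge K_0^{1/2}$ under $q_{c,\theta}$. In particular, $K(c,\theta)\ge K_0$.

**Proof.** For ii), take $N_0\ge3K_0$ disjoint bounded intervals $I_j$, in increasing order, each with standard normal probability $1/(2N_0)$. Let $R_j=I_j\times cI_j$. Since $w/c$ has variance $c^{-2}$,
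$$P(R_j)=P(u\in I_j,\ u+w/c\in I_j)\ge1/(3N_0)$$
for all $c$ beyond some $C$ that is free of $\theta$. This gives ii), using (4).

For bounded $c$, the tail constants in Theorem 1 can be taken free of $(c,\theta)$. The strict inequalities (5) persist, with the same numbers $q_{ij}$, in a neighborhood of a given $(c,\theta)$. Thus one staircase and one pair $g,h$ bracket $K^{1/2}$ to within $\epsilon$ on that neighborhood, provided $\delta$ is small. This proves continuity. Compactness of $[0,C]\times[0,1]$ gives i). □

## 3. OUTLIERS THAT THE PLOTS CAN MISS

The first result limits what can hide. It applies to any estimator, including those with no large sample theory.

**Theorem 2.** Suppose $k=o(n)$, and let $\tilde v\ne0$ and $\tilde b$ be any functions of the data. If the plot $(\tilde v,\tilde b)$ is flat, then
$$K(\tilde v,\tilde b)\le\frac1{1-\gamma}+o_P(1).$$

**Proof.** A rectangle in a plot corresponds to an intersection of four half spaces in $\mathbb R^{k+1}$. These sets have Vapnik–Chervonenkis dimension $O(k)$, so their clean empirical probabilities converge uniformly, at rate $\sqrt{k/n}$ (van der Vaart and Wellner 1996, secs. 2.6 and 2.14). Hence
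$$F_n(R)\ge(1-\gamma)P(R)-o_P(1)$$
uniformly over plots and rectangles, where $P$ is the law of a clean plotted point.

For every staircase with at most $N$ steps $R_j=I_j\times I_j'$, it follows that
$$\sqrt{1-\gamma}\sum_jP(R_j)^{1/2}\le\sum_j\{F_n(I_j\times\mathbb R)F_n(\mathbb R\times I_j')\}^{1/2}+N\sqrt\Delta+o_P(1)\le1+o_P(1).$$
Apply Lemma 1 with $K_0>1/(1-\gamma)$. Case ii) has probability tending to zero, and case i) gives the result because $\epsilon$ is arbitrary. □

The converse gives more than flatness, and it covers several plots at once. Let $W$ be a subspace of slope vectors that contains $b\ne0$, and let $x_W$ be the projection of $x$ on $W$. Let $v$ be the projection of $\beta-b$ on $W$, or any nonzero vector in $W$ if that projection vanishes. Put $K_W(b)=K(v,b)$. For this $v$, the denominator in (2) is $\min_{b'\in W}M(b')$.

**Theorem 3.** Fix the clean model, $W$, $b$ and $0<\gamma<1$, with $K_W(b)<1/(1-\gamma)$. The outliers can be chosen so that the following hold.

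i) The $n$ pairs $(x_{W,i},Y_i)$ are iid from a linear model with slopes $b$ and errors independent of the predictors.

ii) With probability tending to one, the OLS fit on all $k$ predictors equals the OLS fit on $x_W$. Hence $\hat b\to b$ in probability, and the plots $(v,\hat b)$ are flat uniformly over nonzero $v\in W$.

iii) If the errors are normal, then $K_W(b)=1/(1-\gamma)$ is also allowed, and $(x_W,Y)$ can be made multivariate normal. The law of the OLS response plot is then within $o(1)$, in total variation, of its law for an uncontaminated normal regression with $k$ predictors.

**Proof.** Let $r=Y-b^Tx$ and write $x_W=uv/\|v\|+x'$. For a clean case, $x'$ is normal and independent of $(u,r)$, because $z$ is orthogonal to $W$. Let $q$ be the density of $(u,r)$. By Theorem 1 there are probability densities $g$ and $h$, with finite variances, such that $(1-\gamma)q\le gh$.

Independently let each case be clean with probability $1-\gamma$. Otherwise draw $(u,r)$ from $\{gh-(1-\gamma)q\}/\gamma$, draw $x'$ independently from its clean law, and set
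$$x=uv/\|v\|+x',\qquad Y=b^Tx+r.$$
In the mixture, $u$, $x'$ and $r$ are independent. This proves i).

Regress $Y$ on a constant and $x_W$, obtaining residuals $r_i$, which are almost surely nonzero. The vector $d=\sum_ir_ix_i$ is orthogonal to $W$. Let $D$ be the set of outliers, and make the replacement
$$x_i\ \longmapsto\ x_i-\frac{r_i\,d}{\sum_{j\in D}r_j^2},\qquad i\in D. \tag{8}$$
No $x_{W,i}$ changes, and now $\sum r_ix_i=0$ as well as $\sum r_i=0$. Thus the fit on $x_W$ satisfies all of the normal equations. It is the OLS fit whenever $D$ is nonempty and the clean design has full rank.

Consistency follows from i). Flatness follows from the uniform convergence used in Theorem 2, since $\hat b\to b$ and $r$ has a density. This proves ii).

For iii), use the normal factors in (6). Consider any normal regression with $j$ normal predictors, signal variance $\sigma_1^2>0$ and error variance $\sigma_2^2$. The law of the data is invariant under rotations of $\mathbb R^n$ that fix the vector of ones. So the law of the response plot is determined by that of $\bar Y$ and the regression and error sums of squares.

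These three statistics are independent, and the law of $\bar Y$ is free of $j$. The sums of squares are distributed as $\sigma_2^2\chi^2_{j+2V}$ and $\sigma_2^2\chi^2_{n-1-j}$. Here $V$ is Poisson with random mean $\sigma_1^2\chi^2_{n-1}/(2\sigma_2^2)$, so $V\to\infty$ in probability. The total variation distance between $\chi^2_\nu$ and $\chi^2_{\nu+1}$ tends to zero as $\nu\to\infty$. Hence changing $j$ from $\dim W$ to $k$ changes the law of the plot by $o(1)$. □

**Corollary 1.** Fix a clean model with normal errors, $0<\gamma<1$ and $b\ne0$. Outliers can make $\hat b\to b$ in probability, with a flat residual plot, if and only if
$$M(b)\le(1+\lambda^2)\min_tM(tb). \tag{9}$$
For a fixed subspace $W$ containing $b$, they can do so with all plots $(v,\hat b)$, $v\in W$, flat if and only if
$$M(b)\le(1+\lambda^2)\min_{b'\in W}M(b'). \tag{10}$$

**Proof.** Combine (2) and (7) with Theorems 2 and 3, using continuity of $K$. For (9), take $W$ to be the span of $b$. □

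For other positive log-concave error densities, the same argument shows that $K(b,b)\le1/(1-\gamma)$ is necessary for a flat residual plot, and that strict inequality is sufficient.

The factor $1+\lambda^2$ is 1.011 for 10% contamination, 1.085 for 25% and 1.5625 for 50%. So a flat plot says that the fit is nearly the best in its own direction, but it says little about that direction. Taking $t=0$ in (9) gives
$$\|b-\beta\|^2\le\|\beta\|^2+\lambda^2(\sigma^2+\|\beta\|^2).$$
If $k\ge2$, equality is attained by a $b$ orthogonal to $\beta$. Hence this is the exact maximum squared bias of an OLS fit with a flat residual plot.

For $W=\mathbb R^k$, condition (10) becomes $\|b-\beta\|\le\lambda\sigma$. The contaminated data in Theorem 3 are then exactly a normal regression sample with slopes $b$, so no diagnostic can reveal this much bias.

**Example 2.** If $b\ne0$ lies on the ellipsoid $b^T\Sigma(\beta-b)=0$, then $c=0$ and a single outlier is enough. Start with a clean sample, let $W$ be the span of $b$, and apply (8) with one case in $D$. The part $(\beta-b)^Tx$ of the signal then appears in the plots as additional noise.

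## 4. CHAINS FOR OUTLIER RESISTANT ERROR BOUNDS

Theorem 2 requires a flat plot. The chain length gives a bound without that requirement and without any binning. Define
$$\kappa(v,b)=\frac{L(v,b)^2}{4(1-\gamma)n}.$$

The difficulty is that the bound must hold for every plot that the outliers could select. It does so because unusually short chains have probability exponentially small in $n$, rather than in $\sqrt n$. Deuschel and Zeitouni (1999) study this lower tail for uniform points. The next lemma gives a version that survives perturbation of the plot.

**Lemma 2.** Fix a weighted staircase with value $S$, and constants $C,\epsilon>0$. Let $\xi_i=(x_i,e_i/\sigma)$, $i=1,\dots,m$, come from clean cases, where $m$ is nonrandom and $k\log m=o(m)$. Let $\mathcal A$ be the set of $2\times(k+1)$ matrices $A$, of Frobenius norm at most $C$, for which the staircase lies under the density of $A\xi_1$. With probability tending to one, for every $A\in\mathcal A$ the points $A\xi_i$ contain a rising chain of size at least $2(S-\epsilon)\sqrt m$.

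**Proof.** Chains in successive steps can be joined, so it suffices to treat one rectangle. Rescale it to the unit square, on which the density is then at least $S^2$. Fix a small $\delta>0$.

Call a rising chain in a square *$\eta$-spaced* if successive points differ by more than $\eta$ in both coordinates, and all points are more than $\eta$ from the sides. Take a Poisson number of uniform points in the unit square, with mean $\Lambda$. For large $\Lambda$, the expected size of the longest rising chain exceeds $(2-\delta)\sqrt\Lambda$. Fix such a $\Lambda$. By monotone convergence, the same is true of $\eta$-spaced chains for some $\eta>0$.

Fix $A$, and divide the unit square into $G^2$ boxes, where $G=\lfloor S\sqrt{m/\Lambda}\rfloor$. Let $\ell_B$ be the size of the longest $(\eta/G)$-spaced chain in box $B$. By thinning, $B$ contains a binomial$(m,S^2/G^2)$ number of independent uniform points. The Poisson limit and Fatou's lemma give $E\ell_B\ge(2-\delta)\sqrt\Lambda$ for large $m$, uniformly in $A$ and $B$.

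Consider the $H=\lceil\delta G\rceil$ diagonals of boxes $(i,i+j)$ with $0\le j<H$. Each contains at least $(1-\delta)G$ boxes. If $T$ is the sum of the $\ell_B$ over all of these boxes, then
$$ET\ge(2-3\delta)HG\sqrt\Lambda .$$
Changing one case changes $T$ by at most 1. The bounded differences inequality (McDiarmid 1989) therefore gives
$$P\{T<(2-4\delta)HG\sqrt\Lambda\}\le\exp(-2\delta^2H^2G^2\Lambda/m)\le e^{-\tau m},$$
where $\tau>0$ is free of $A$. Outside this event, some diagonal carries an $(\eta/G)$-spaced chain of size at least $(2-4\delta)G\sqrt\Lambda$. Note that $G\sqrt\Lambda\sim S\sqrt m$.

Take an $m^{-3}$-net within $\mathcal A$ having $\exp\{O(k\log m)\}$ members. By the union bound, with probability tending to one such a chain exists for every member. Also $\max_i\|\xi_i\|\le m^2$ with probability tending to one, by Markov's inequality. Passing from a member of the net to a nearby $A$ then moves each point by $O(1/m)=o(1/G)$. The spaced chain remains a chain inside the square. Choosing $\delta$ small completes the proof. □

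**Theorem 4.** Suppose $k\log n=o(n)$, and fix $K_0>1$ and $\epsilon>0$. With probability tending to one, simultaneously for all $v\ne0$, all $b$ and all choices of the outliers,
$$\kappa(v,b)\ge\min\{K(v,b),K_0\}-\epsilon .$$
Consequently, if the errors are normal, $\tilde v\ne0$ and $\tilde b$ are any functions of the data, and $\tilde\kappa=\kappa(\tilde v,\tilde b)$ is bounded in probability, then
$$M(\tilde b)\le\{\psi(\tilde\kappa)+o_P(1)\}\min_tM(\tilde b+t\tilde v). \tag{11}$$

**Proof.** Deleting points cannot increase $L$. So it suffices to use the first $\lfloor(1-\gamma-\delta)n\rfloor$ clean cases, for small $\delta$.

Take $C$ and the list of staircases from Lemma 1, and let $c'=\min(c,C)$. A rising chain among the points $(u_i,c'u_i+w_i)$ is also a rising chain among the points $(u_i,cu_i+w_i)$. The former points have the form $A\xi_i$, with $A$ of norm at most $C+2$. Some listed staircase lies under their density and has value at least $K(c',\theta)^{1/2}$, less an arbitrarily small tolerance. Moreover, $K(c',\theta)\ge\min\{K(c,\theta),K_0\}$.

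Apply Lemma 2 to each of the finitely many listed staircases. This proves the first claim, and (11) follows from (2) and (7). □

To show that nothing is lost on good data, the chain length must also be bounded from above.

**Theorem 5.** Suppose there are no outliers, the errors are normal and $k\log n=o(\sqrt n)$. Then
$$\sup_{v\ne0}\big|L(v,\hat b)/\sqrt n-2\big|\to0\quad\text{in probability}.$$

**Proof.** The lower bound follows from Theorem 4, since $K\ge1$. For the upper bound take $\sigma=1$. For $y\in\mathbb R^n$, let $E(y)$ be the event that the points $(v^Tx_i,y_i)$ contain a chain longer than $(2+\epsilon)\sqrt n$ for some $v$.

The hyperplanes $v^T(x_i-x_j)=0$ cut $\mathbb R^k$ into at most $n^{2k}$ open cells. A chain survives a small change in $v$, so one $v$ from each cell suffices. Given the predictors, the ranks of the error vector $\mathbf e$ are uniform. Thus (1) gives
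$$P\{E(\mathbf e)\}\le2n^{2k}e^{-\tau\sqrt n}.$$

Write $\mathbf e=\mathbf r+\mathbf f$, where $\mathbf r$ is the OLS residual vector. Then $\|\mathbf f\|^2\sim\chi^2_{k+1}$ is independent of the predictors and $\mathbf r$, and
$$P(\|\mathbf f\|\le n^{-4})\ge e^{-O(k\log n)} .$$

Let $B$ be the event that $|r_i-r_j|>n^{-3}$ for all $i\ne j$. By rotation invariance, $\mathbf r/\|\mathbf r\|$ is uniform on the unit sphere orthogonal to the vector of ones. Each difference of two of its coordinates has density $O(\sqrt n)$. Since $\|\mathbf r\|\to\infty$ in probability, a union bound gives $P(B)\to1$.

On $B\cap\{\|\mathbf f\|\le n^{-4}\}$, the vectors $\mathbf e$ and $\mathbf r$ have the same ranks. Independence now gives
$$P\{E(\mathbf r)\cap B\}\le\frac{P\{E(\mathbf e)\}}{P(\|\mathbf f\|\le n^{-4})}\le e^{O(k\log n)-\tau\sqrt n}\to0.\quad\square$$

Thus on uncontaminated normal data, an analyst who allows for a fraction $\gamma$ of outliers obtains $\psi(\kappa)\to1+\lambda^2$ from the OLS residual plot.

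For fixed $k$ and nonzero slopes, no asymptotically valid bound computed from the response plot can be smaller. To see this, apply Theorem 3 iii) with $\beta$ parallel to $b$ and $c=\lambda$. The contaminated plot has signal variance $(1+\rho)\|b\|^2$ and error variance $(1+\rho)M(b)$, which can be any two positive numbers. So each such uncontaminated plot is matched, up to $o(1)$ in total variation, by a contaminated plot whose mean squared error ratio tends to $1+\lambda^2$.

These results also improve `hbreg`. That procedure has a trimmed criterion $Q$, a constant $a>1$, and two robust attractors, one of which has high breakdown because it keeps $Q$ bounded. Let $\hat\beta_R$, with slopes $\hat b_R$, be the attractor with the smaller criterion. OLS is selected if its criterion is at most $aQ(\hat\beta_R)$.

Fix $\epsilon>0$. Let $\hat\beta_S$, with slopes $\hat b_S$, equal OLS if `hbreg` selects OLS and
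$$L(\hat b_R-\hat b,\ \hat b)\le2(1+\epsilon)\sqrt n .$$
The check is passed automatically if $\hat b_R=\hat b$. Otherwise let $\hat\beta_S=\hat\beta_R$. The rule does not use $\gamma$.

**Corollary 2.** Suppose $k$ is fixed and the errors are normal. Then $\hat\beta_S$ has high breakdown, and on uncontaminated data it equals OLS with probability tending to one. Under contamination,
$$M(\hat b_S)\le\Big\{\psi\Big(\frac{(1+\epsilon)^2}{1-\gamma}\Big)+o_P(1)\Big\}M(\hat b_R).$$

**Proof.** The proof of Theorem 3 in Olive and Hawkins (2011) establishes two facts. An estimator whose criterion is at most $aQ(\hat\beta_R)$ has high breakdown for clean data in general position. Also, `hbreg` selects OLS with probability tending to one when OLS and the minimizer of $Q$ are both consistent, as they are for uncontaminated normal data. These facts and Theorem 5 give the first two claims.

The last claim is trivial when $\hat b_S=\hat b_R$. Otherwise $\kappa(\hat b_R-\hat b,\hat b)\le(1+\epsilon)^2/(1-\gamma)$. Apply Theorem 4 and (7), taking $t=1$ in (2). □

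As $\epsilon\to0$ the factor tends to $1+\lambda^2$. No rule that returns OLS with probability tending to one on normal data, whatever competitor is offered, can guarantee a smaller factor. Indeed, take $W=\mathbb R^k$ and $\|b-\beta\|=\lambda\sigma$ in Theorem 3, and offer $\beta$ as the competitor.

For comparison, one added case can put OLS at almost any prescribed fit. With the correct intercept, the trimmed absolute deviation criterion is asymptotically proportional to $M(b)^{1/2}$. So `hbreg` with that criterion and the recommended $a=1.4$ allows a single outlier to inflate the mean squared error by nearly $a^2=1.96$. Gervini and Yohai (2002) and Maronna and Yohai (2015) give other ways to combine a robust fit with least squares.

## 5. CONCLUDING REMARKS

For normal predictors and errors, a flat residual plot guarantees that a fit is within the factor $1+\lambda^2$ of the best fit in its own direction, and it guarantees nothing more about the slopes. To compare the fit with another estimator, plot its residuals against the difference of the two sets of fitted values. In either plot, the longest chain supplies a bound that added outliers cannot defeat.

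The bound is one sided, since outliers can create a long chain when the fit is good. It concerns the slopes and does not cover contamination that selectively deletes clean cases. Leverages and Cook's distances use information outside the two plots and may expose some of the outliers constructed here.

The guarantees are asymptotic. The mean of $L_n$ falls short of $2\sqrt n$ by order $n^{1/6}$ (Baik, Deift and Johansson 1999), so small samples would need calibration by simulation.

Normal predictors were used to make every clean plot a tilted band. Theorem 1 does not need normality, but for other designs an incorrect fit can produce curvature or nonconstant spread, and then (3) may fail. The sharp diagnostic for such designs remains to be found.

## REFERENCES

Baik, J., Deift, P., and Johansson, K. (1999), "On the Distribution of the Length of the Longest Increasing Subsequence of Random Permutations," *Journal of the American Mathematical Society*, 12, 1119-1178.

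Bakshi, A., and Prasad, A. (2021), "Robust Linear Regression: Optimal Rates in Polynomial Time," *Proceedings of STOC 2021*, 102-115.

Becker, C., and Gather, U. (1999), "The Masking Breakdown Point of Multivariate Outlier Identification Rules," *Journal of the American Statistical Association*, 94, 947-955.

Blum, J. R., Kiefer, J., and Rosenblatt, M. (1961), "Distribution Free Tests of Independence Based on the Sample Distribution Function," *The Annals of Mathematical Statistics*, 32, 485-498.

Deuschel, J.-D., and Zeitouni, O. (1995), "Limiting Curves for I.I.D. Records," *The Annals of Probability*, 23, 852-878.

Deuschel, J.-D., and Zeitouni, O. (1999), "On Increasing Subsequences of I.I.D. Samples," *Combinatorics, Probability and Computing*, 8, 247-263.

García, J. E., and González-López, V. A. (2014), "Independence Tests for Continuous Random Variables Based on the Longest Increasing Subsequence," *Journal of Multivariate Analysis*, 127, 126-146.

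Gervini, D., and Yohai, V. J. (2002), "A Class of Robust and Fully Efficient Regression Estimators," *The Annals of Statistics*, 30, 583-616.

He, X., and Simpson, D. G. (1993), "Lower Bounds for Contamination Bias: Globally Minimax Versus Locally Linear Estimation," *The Annals of Statistics*, 21, 314-337.

Hoffman, A. J. (1963), "On Simple Linear Programming Problems," *Proceedings of Symposia in Pure Mathematics*, 7, 317-327.

Huber, P. J., and Ronchetti, E. M. (2009), *Robust Statistics*, 2nd ed., Hoboken, NJ: Wiley.

Lapidoth, A., and Pfister, C. (2019), "Two Measures of Dependence," *Entropy*, 21, 778.

Logan, B. F., and Shepp, L. A. (1977), "A Variational Problem for Random Young Tableaux," *Advances in Mathematics*, 26, 206-222.

Maronna, R. A., and Yohai, V. J. (2015), "High Finite-Sample Efficiency and Robustness Based on Distance-Constrained Maximum Likelihood," *Computational Statistics and Data Analysis*, 83, 262-274.

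McDiarmid, C. (1989), "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge: Cambridge University Press, 148-188.

Olive, D. J., and Hawkins, D. M. (2011), "Practical High Breakdown Regression," preprint.

Rousseeuw, P. J., and van Zomeren, B. C. (1990), "Unmasking Multivariate Outliers and Leverage Points," *Journal of the American Statistical Association*, 85, 633-639.

Stefanski, L. A. (2007), "Residual (Sur)Realism," *The American Statistician*, 61, 163-177.

Talagrand, M. (1995), "Concentration of Measure and Isoperimetric Inequalities in Product Spaces," *Publications Mathématiques de l'IHÉS*, 81, 73-205.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York, NY: Springer.

Vershik, A. M., and Kerov, S. V. (1977), "Asymptotics of the Plancherel Measure of the Symmetric Group and the Limiting Form of Young Tables," *Soviet Mathematics Doklady*, 18, 527-531.

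Yatracos, Y. G. (2016), "The Derivative of Influence Function, Location Breakdown Point, Group Leverage and Regression Residuals' Plots," arXiv:1607.04384.
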